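\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bfe}{\mathbf{e}}
\title{A Steering-Range Criterion for Global Observability of Joint Steering and Extrinsic Calibration\\[0.4em]\large Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A straight segment combined with an arc is known to make the pose, planar LiDAR extrinsics and steering bias of a bicycle-model vehicle locally weakly observable. We prove a global result that uses finitely many exact pose measurements and lets the known speed and steering vary between them. Consider scan intervals on which the vehicle keeps its direction of travel and turns through less than $\pi$ in total. Two such intervals with disjoint steering ranges determine all seven states. If none of the intervals carries exactly two steering values, three with disjoint ranges also determine the wheelbase and odometer scale, and four determine the steering gain as well. The numbers two, three and four are optimal. The criterion extends to increasing polynomial steering maps and yields scan counts for piecewise monotone steering, together with an explicit error bound for the seven-state model. When speed is not measured and the pose is observed continuously, the pose, extrinsics, bias, gain and wheelbase are determined exactly when the moving vehicle uses at least four steering values.
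\end{abstract}

\section{Introduction}
A vehicle that calibrates itself in service must work with the trajectory it happens to drive. Its steering changes between LiDAR scans, only finitely many poses are recorded, and its wheelbase or steering ratio may be uncertain. A rank test on ideal motion primitives does not show whether such data admit a second, distant calibration.

Mishra~\cite{mishra} applied the rank condition of Hermann and Krener~\cite{hk} to the seven states formed by pose, planar extrinsics and steering bias, and obtained local weak observability for a straight line combined with an arc. The companion paper~\cite{mishraekf} leaves wheelbase and wheel-radius estimation to future work. Closed-form calibration methods exist for differential-drive robots~\cite{censi}, tricycles driven along circles~\cite{kallasi} and four-wheel vehicles~\cite{galasso}, and a linearized analysis of independently steered wheels is given in~\cite{caran}. When the vehicle motions are known, two suitably independent planar motions determine the extrinsics and a scale~\cite{andreff,brookshire}. For general analytic systems, Sontag~\cite{sontag} bounds the number of generic experiments needed for identification, which does not certify a given trajectory.

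This report gives a sufficient condition for global observability in terms of the steering range covered between consecutive scans. Each calibration model is assigned an integer $d$, with $d=1$ for the model of~\cite{mishra}. Theorem~\ref{thm:main} states that $d+1$ scan intervals with disjoint ranges determine the whole state. On these intervals the vehicle must keep its direction of travel and turn through less than $\pi$, and for $d\ge2$ the steering must not take exactly two values. The straight-plus-arc result is a special case. We follow~\cite{censi,kallasi} in solving first for the parameters that affect heading and then for the extrinsics. To our knowledge, the range criterion, the scan counts of Theorem~\ref{thm:sweeps} and the speed-free characterization of Theorem~\ref{thm:speed} are new.

Section~2 defines the models and the sampled observability matrix. Section~3 treats a single interval, the degenerate motions and the combined trajectory, followed by perturbed scans, steering sweeps and unmeasured speed. Section~4 draws the consequences for trajectory design.

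\section{Problem Setup and Sampled Observability Matrix}
We identify the plane with $\mathbb{C}$ and put the known reference pose at the origin. The vehicle pose is $(z,\theta)$. The extrinsics are $p=x_{\mathrm{off}}+iy_{\mathrm{off}}$ and $\psi=\theta_{\mathrm{off}}\in\mathbb{R}/2\pi\mathbb{Z}$. The speed reading $v$ and steering reading $u$ are known, bounded, measurable functions of time, and $u$ takes values in a compact interval $U$ with $0<|U|<\pi$.

Dynamics:
\[
\dot z=\sigma v e^{i\theta},\qquad \dot\theta=v f(u),\qquad
f=\lambda\tan P,\qquad \lambda=\sigma/L .
\]
Here $L>0$ is the wheelbase, $\sigma>0$ is the odometer scale, and $P(u)$ is the true steering angle. All states, including competing ones, are required to satisfy $P'>0$ and $|P|<\pi/2$ on $U$. Thus $f$ is strictly increasing.

Measurement:
\[
(h,\theta),\qquad h=(1-e^{i\theta})\,p+e^{i\psi}z .
\]
This is the output of~\cite{mishra}, with heading treated as a real number. Measurements are exact except in Proposition~\ref{prop:noise}.

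The state $x$ consists of the initial pose, the extrinsics, and the vehicle parameters of one of the following models.
\begin{center}
\begin{tabular}{llccc}
\hline
Model & Unknown steering map $P$ & $L,\sigma$ & $\dim x$ & $d$\\
\hline
A & $u-b$ & known & $7$ & $1$\\
B$_m$, $m\ge1$ & polynomial of degree $\le m$ & known & $m+7$ & $m$\\
C & $u-b$ & unknown & $9$ & $2$\\
D & $gu-b$ & unknown & $10$ & $3$\\
E$_m$, $m\ge2$ & polynomial of degree $\le m$ & unknown & $m+9$ & $6m$\\
\hline
\end{tabular}
\end{center}
When $\sigma$ is known we set $\sigma=1$, so model A is the system of~\cite{mishra}.

Scans are taken at times $t_0<\dots<t_n$. The sampled output and its observability matrix are
\[
Y(x)=\big(h(t_k),\theta(t_k)\big)_{k=0}^n,\qquad \mathcal{O}(x)=DY(x).
\]
We call $x$ \emph{fully observable} if no other state of the model has the same $Y$ and $\mathcal{O}(x)$ has full column rank.

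Quantities attached to the scan interval $I_k=(t_{k-1},t_k)$:
\begin{gather*}
\Delta_k=\theta(t_k)-\theta(t_{k-1}),\qquad
\bar\theta_k=\tfrac12\big(\theta(t_k)+\theta(t_{k-1})\big),\qquad
\varphi=\theta-\bar\theta_k,\\
S_k=2\sin(\Delta_k/2),\qquad a_k=\int_{I_k}ve^{i\varphi}\,dt,\qquad W_k=\Re a_k,\\
\mu_k=e^{-i\bar\theta_k}\big(h(t_k)-h(t_{k-1})\big),\qquad
\ell_k=\int_{I_k}|v|\,dt,\qquad \Theta_k=\int_{I_k}|\dot\theta|\,dt .
\end{gather*}
Knowing $Y$ is equivalent to knowing the first scan and all pairs $(\Delta_k,\mu_k)$. With $\zeta=\sigma e^{i\psi}$ we have
\begin{equation}\label{eq:twist}
e^{-i\theta}\dot h=\zeta v-i\dot\theta\,p .
\end{equation}
Since $\int_{I_k}\dot\theta e^{i\varphi}dt=S_k$, integration gives
\begin{equation}\label{eq:data}
\Delta_k=\int_{I_k}vf(u)\,dt,\qquad \mu_k=\zeta a_k-iS_kp .
\end{equation}

Three terms are used throughout.
\begin{itemize}
\item $I_k$ is \emph{short} if $\Theta_k<\pi$ and either $v>0$ a.e.\ or $v<0$ a.e.\ on $I_k$. The distance travelled is unrestricted, and stationary periods may first be cut out of the time axis.
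\item The \emph{steering range} $J_k$ is the open interval between the essential infimum and supremum of $u$ on $I_k$. If $u=c$ a.e.\ on $I_k$, then $J_k=\{c\}$.
\item $I_k$ is \emph{two-valued} if the essential range of $u$ on $I_k$ has exactly two points. This cannot happen when $u$ is continuous on $I_k$.
\end{itemize}
Shortness will be assumed only for the true trajectory, never for a competing one.

\section{Global Observability Analysis}

\subsection*{1) Single Scan Interval}
Whatever the input, a short interval has an effective steering value inside its range.

\begin{lemma}\label{lem:mean}
If $I_k$ is short, then $|\varphi|\le\Theta_k/2$ on $I_k$ and $|W_k|\ge\ell_k\cos(\Theta_k/2)>0$. Moreover, $S_k=f(\bar u_k)W_k$ for a unique $\bar u_k\in J_k$.
\end{lemma}
\begin{proof}
We have $2|\varphi(t)|\le|\theta(t)-\theta(t_{k-1})|+|\theta(t)-\theta(t_k)|\le\Theta_k$. Hence $v\cos\varphi$ has one strict sign a.e., and the bound on $W_k$ follows. Also
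\[
S_k=\int_{I_k}\dot\varphi\cos\varphi\,dt=\int_{I_k}f(u)\,v\cos\varphi\,dt,
\qquad W_k=\int_{I_k}v\cos\varphi\,dt .
\]
Thus $S_k/W_k$ is an average of $f(u)$ with a.e.\ positive weight, and so it lies in $f(J_k)$.
\end{proof}

For two intervals put $\Gamma_{kl}=S_la_k-S_ka_l$. If $\Gamma_{kl}\ne0$, then \eqref{eq:data} has the usual planar hand--eye solution
\begin{equation}\label{eq:solve}
\zeta=\frac{S_l\mu_k-S_k\mu_l}{\Gamma_{kl}},\qquad
p=\frac{a_l\mu_k-a_k\mu_l}{i\,\Gamma_{kl}} .
\end{equation}
For short intervals, Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:gamma}
\Re\Gamma_{kl}=W_kW_l\big(f(\bar u_l)-f(\bar u_k)\big).
\end{equation}

\subsection*{2) Degenerate Motion: Overlapping Ranges or Too Few Arcs}

\begin{lemma}\label{lem:gauge}
If all pairs $(a_k,S_k)$ are real multiples of one pair $(a,S)$, then $x$ lies on a curve of states with the same $Y$.
\end{lemma}
\begin{proof}
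If $S=0$, change $p$ arbitrarily. Otherwise change $\psi$, which replaces $\zeta$ by some $\tilde\zeta$, and put $\tilde p=p+(\tilde\zeta-\zeta)a/(iS)$. The data \eqref{eq:data} are unchanged, and $z(t_0)$ can be adjusted to preserve $h(t_0)$.
\end{proof}

\begin{proposition}\label{prop:overlap}
Fix a model, a state and the scan times. Let $J_1,\dots,J_n\subset U$ be points or open intervals, no two of them disjoint. There is an input with these steering ranges, continuous on each scan interval, for which every interval is short and $Y$ does not determine the state.
\end{proposition}
\begin{proof}
Finitely many pairwise intersecting intervals have a common point $c$. Take $v$ constant, positive and small enough that all scan intervals are short for every steering input. If $J_k=\{c\}$, set $u=c$ on $I_k$. If $J_k=(u_-,u_+)$, rescale time on $I_k$ to $\tau\in(-1,1)$ and set
\[
u=u_-+(u_+-u_-)|\tau|^\eta,\qquad \eta>0 .
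\]
In both cases $u$ is even about the midpoint of $I_k$, so $\varphi$ is odd and $a_k$ is real. By dominated convergence, $\bar u_k$ is continuous in $\eta$ and tends to $u_+$ as $\eta\to0$ and to $u_-$ as $\eta\to\infty$. Choose $\eta$ so that $\bar u_k=c$. Then $(a_k,S_k)=W_k\,(1,f(c))$ for all $k$, and Lemma~\ref{lem:gauge} applies.
\end{proof}

\begin{proposition}\label{prop:few}
In each of the models A, B$_m$, C and D, there are $d$ distinct steering values and two distinct states whose outputs agree for every input using only those values. In model E$_m$ the same holds with $m+1$ values.
\end{proposition}
\begin{proof}
If $u=c$ on a scan interval, direct integration gives $(a_k,S_k)=W_k\,(1,f(c))$ for any speed. The construction in Lemma~\ref{lem:gauge} therefore settles model A. In the other models we keep $\sigma$, the initial pose and the extrinsics fixed. It suffices to find $(\tilde\lambda,\tilde P)\ne(\lambda,P)$ with $\tilde f=f$ at the chosen values $u_j$.

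For B$_m$, take $\tilde P=P+\varepsilon\prod_{j=1}^m(u-u_j)$ with $\varepsilon\neq0$ small. For E$_m$, take $\tilde\lambda\ne\lambda$ close to $\lambda$, and let $\tilde P$ interpolate $\arctan(f(u_j)/\tilde\lambda)$ at $m+1$ points.

For C, choose an interior point $u_*$ of $U$ such that $b_*=u_*-\pi/4$ is an allowed bias. This is possible because $0<|U|<\pi$. For small $\varepsilon,\eta>0$ put $u_{1,2}=u_*\mp\eta$, $b=b_*+\varepsilon$ and $\tilde b=b_*-\varepsilon$. Then $\tilde P(u_1)=\pi/2-P(u_2)$ and $\tilde P(u_2)=\pi/2-P(u_1)$, so $\tilde\lambda=\lambda\tan P(u_1)\tan P(u_2)$ works.

For D, let $u_*$ be the midpoint of $U$ and use the values $u_*$ and $u_*\pm\eta$. Take $P=g(u-u_*)$ and $\tilde P=\tilde g(u-u_*)$ with distinct $g,\tilde g\in(0,1)$, and put $\tilde\lambda=\lambda\tan(g\eta)/\tan(\tilde g\eta)$.
\end{proof}

The last example shows that a straight line with equal left and right turns cannot separate steering gain from wheelbase.

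\subsection*{3) Combined Trajectory: $d+1$ Disjoint Ranges}

\begin{theorem}\label{thm:main}
Consider any model in the table. Suppose that $d+1$ of the scan intervals are short and have pairwise disjoint steering ranges. If $d\ge2$, suppose also that none of these intervals is two-valued. Then the state is fully observable.
\end{theorem}

By Proposition~\ref{prop:few}, the number $d+1$ is optimal in models A, B$_m$, C and D. In E$_m$ the optimal number lies between $m+2$ and $6m+1$. By Proposition~\ref{prop:overlap}, when $d=1$ no weaker condition on the ranges of short intervals can guarantee observability.

The proof counts the crossings of two steering laws, in the manner of Chebyshev systems~\cite{karlin}.

\begin{lemma}\label{lem:zeros}
Within each model, the following functions have at most $d$ zeros in $U$:
\begin{enumerate}
\item[(i)] $\lambda\tan P-\tilde\lambda\tan Q$, where $(\lambda,P)\ne(\tilde\lambda,Q)$;
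\item[(ii)] the first variation $\delta f=\delta\lambda\tan P+\lambda\,\delta P\sec^2P$, where $(\delta\lambda,\delta P)\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\lambda=\tilde\lambda$ in (i), or $\delta\lambda=0$ in (ii), the zeros are those of the nonzero polynomial $P-Q$ or $\delta P$, whose degree is at most $d$. This covers A and B$_m$ completely.

Now let $\rho=\lambda/\tilde\lambda\ne1$ and $\delta\lambda\ne0$. The zeros in (i) are those of $F=Q-\arctan(\rho\tan P)$. The equation $F'=0$ reads $\cos^2P+\rho^2\sin^2P=\rho P'/Q'$, that is,
\begin{equation}\label{eq:R1}
\cos2P=R_1,\qquad R_1=c_1+c_2P'/Q',
\end{equation}
for constants $c_1,c_2$. The zeros in (ii) are the solutions of
\begin{equation}\label{eq:R2}
\sin2P=R_2,\qquad R_2=-2\lambda\,\delta P/\delta\lambda .
\end{equation}
The variable $\chi=2P(u)$ is a coordinate on $U$ with values in $(-\pi,\pi)$, where sine and cosine take each value at most twice.

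\emph{Model C.} The equation $\rho\tan P=\tan Q$ is equivalent to
\[
(\rho-1)\sin(P+Q)+(\rho+1)\sin(P-Q)=0 .
\]
Here $P-Q$ is constant and $P+Q$ increases within $(-\pi,\pi)$, so there are at most two solutions. The same bound holds for \eqref{eq:R2}, because $R_2$ is constant.

\emph{Model D.} Now $R_1$ is constant, so $F'$ has at most two zeros and $F$ at most three. Since $R_2$ is affine in $\chi$, the derivative of $\sin\chi-R_2$ has at most two zeros, and \eqref{eq:R2} has at most three solutions.

\emph{Model E$_m$.} Let $H$ be $\cos\chi-R_1$ or $\sin\chi-R_2$, and write $\partial=d/d\chi=(2P')^{-1}d/du$. Then $(\partial^2+1)H=-(\partial^2+1)R_j$. With $N=P''Q'-P'Q''$,
\[
\partial^2R_1=c_2\frac{N'P'Q'-N(P''Q'+2P'Q'')}{4(P'Q')^3},\qquad
\partial^2R_2=\frac{R_2''P'-R_2'P''}{4(P')^3}.
\]
Hence $(P'Q')^3(\partial^2+1)R_1$ is a polynomial in $u$ of degree at most $6m-6$, and $(P')^3(\partial^2+1)R_2$ is one of degree at most $4m-3\le6m-6$.

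Suppose that the relevant polynomial is nonzero. Apply Rolle's theorem twice to
\[
\partial\Big(\sin^2\chi\;\partial\frac{H}{\sin\chi}\Big)=\sin\chi\,(\partial^2+1)H,
\]
separately on $\chi<0$ and $\chi>0$. Allowing a zero at $\chi=0$, we find that $H$ has at most $(6m-6)+4+1=6m-1$ zeros.

If the polynomial vanishes identically, $H$ is a linear combination of $\cos\chi$ and $\sin\chi$. It is not identically zero: $\cos2P$ and $\sin2P$ are nonzero entire functions of $u$ with infinitely many zeros, so they are not rational. Thus $H$ has at most two zeros. In either case (ii) has at most $6m-1$ zeros and $F$ has at most $6m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: steering law.} Let $q$ be a function as in Lemma~\ref{lem:zeros}. We claim that $\int_{I_k}v\,q(u)\,dt$ cannot vanish on all $d+1$ selected intervals.

Since $q$ has at most $d$ zeros, one selected range $J_k$ contains none. Replacing $q$ by $-q$ if needed, we have $q>0$ on $J_k$ and $q\ge0$ on its closure. As $v$ has one strict sign, a vanishing integral would force $q(u)=0$ a.e.\ on $I_k$. Then $J_k$ is not a point, and the essential range of $u$ on $I_k$ consists of its two endpoints, both zeros of $q$. For $d\ge2$ this is excluded by hypothesis. For $d=1$ it contradicts the bound on the zeros. The claim follows.

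If $Y(\tilde x)=Y(x)$, the first equation in \eqref{eq:data} shows that all these integrals vanish for $q=f-\tilde f$. Therefore $\tilde\lambda=\lambda$ and $\tilde P=P$.

\emph{Step 2: remaining states.} The two states now have the same heading at all times, and hence the same $a_k$ and $S_k$. For two selected intervals, $\bar u_k\ne\bar u_l$ because the ranges are disjoint. By \eqref{eq:gamma}, $\Gamma_{kl}\ne0$, so \eqref{eq:solve} gives $\tilde\zeta=\zeta$ and $\tilde p=p$. This determines $\sigma=|\zeta|$, $\psi=\arg\zeta$ and $L=\sigma/\lambda$. The first scan then determines the initial pose.

\emph{Step 3: rank.} Let $\mathcal{O}(x)\,\delta x=0$. Then $\delta\Delta_k=\int_{I_k}v\,\delta f(u)\,dt=0$ for all $k$, and the claim gives $\delta\lambda=0$ and $\delta P=0$. Hence $\delta a_k=\delta S_k=0$ and $0=\delta\mu_k=a_k\,\delta\zeta-iS_k\,\delta p$. Since $\Gamma_{kl}\ne0$, we get $\delta\zeta=\delta p=0$, and so $\delta\sigma=\delta\psi=\delta L=0$. The first scan forces the pose variation to vanish.
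\end{proof}

For a straight segment and an arc of angle less than $\pi$ with steering $c\ne b$, the ranges are $\{b\}$ and $\{c\}$. Three scans thus determine the seven states globally. The segments may be arbitrarily small, so local weak observability follows as well.

None of the side conditions can simply be dropped.
\begin{itemize}
\item \emph{Turning.} The bound $\Theta_k<\pi$ cannot be relaxed to $\Theta_k\le\pi$. In model A, drive a half circle with steering $c$ on $I_1$. On $I_2$, drive the same half circle between two straight pieces of equal length. The straight pieces cancel in $a_2$, so $(a_1,S_1)=(a_2,S_2)$ and Lemma~\ref{lem:gauge} applies, although $J_1\cap J_2=\emptyset$.
\item \emph{Direction.} Driving forward and back by the same distance at any fixed steering value gives $(a_k,S_k)=0$.
\item \emph{Two-valued intervals.} The two values used for model C in Proposition~\ref{prop:few} can produce the three disjoint ranges $\{u_1\}$, $(u_1,u_2)$ and $\{u_2\}$.
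\end{itemize}

\subsection*{4) Perturbed Scans}
In the seven-state model, a gap between two ranges gives an error bound that needs no initial estimate.

\begin{proposition}\label{prop:noise}
In model A, let two short intervals, labelled $1$ and $2$, have $\Theta_k\le\Theta<\pi$ and ranges at distance $\gamma>0$. Suppose a state $\tilde x$ satisfies $|\tilde\Delta_k-\Delta_k|\le\varepsilon_\theta$ and $|\tilde\mu_k-\mu_k|\le\varepsilon_h$ for $k=1,2$. Put $\ell=\max(\ell_1,\ell_2)$ and
\[
\eta=\varepsilon_h+\Big(|\tilde p|+\frac{\ell}{2}\Big)\varepsilon_\theta,\qquad
K=\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)\frac{L}{\gamma\cos^2(\Theta/2)} .
\]
Then
\[
|\tilde b-b|\le L\varepsilon_\theta/\ell,\qquad |\tilde p-p|\le K\eta,\qquad
|e^{i\tilde\psi}-e^{i\psi}|\le K\eta\max_U|f| .
\]
\end{proposition}
\begin{proof}
The function $f-\tilde f$ has constant sign and modulus at least $|b-\tilde b|/L$, which gives the first bound. It also makes $\varphi-\tilde\varphi$ monotone on $I_k$, with end values $\mp(\Delta_k-\tilde\Delta_k)/2$. Hence $|a_k-\tilde a_k|\le\ell\varepsilon_\theta/2$. Since also $|S_k-\tilde S_k|\le\varepsilon_\theta$, the quantity
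\[
(\zeta-\tilde\zeta)a_k-iS_k(p-\tilde p)
=\mu_k-\tilde\mu_k-\tilde\zeta(a_k-\tilde a_k)+i(S_k-\tilde S_k)\tilde p
\]
has modulus at most $\eta$. Solve these two equations as in \eqref{eq:solve}. The remaining bounds follow from $|a_k|\le\ell_k$, $|S_k|\le\ell_k\max_U|f|$ and
\[
|\Gamma_{12}|\ge\ell_1\ell_2\cos^2(\Theta/2)\,\gamma/L,
\]
which holds by \eqref{eq:gamma} and $f'\ge1/L$.
\end{proof}

Consider a straight segment and an arc with $u=b+\gamma$, both of length $\ell$, and take $\varepsilon_\theta=0$. Shifting $p$ by $\varepsilon_h/|S_2|\ge L\varepsilon_h/(\ell\tan\gamma)$ respects the tolerances. For this trajectory the bound on $p$ is therefore sharp up to the factor $2\tan\gamma/(\gamma\cos^2(\Theta/2))$.

\subsection*{5) Steering Sweeps: $n\ge dr+1$}
We say that $u$ has \emph{$r$ sweeps} if $[t_0,t_n]$ is a union of at most $r$ consecutive closed intervals on each of which $u$ is weakly monotone. Jumps are allowed, so a straight segment followed by an arc has one sweep. The scans need not be aligned with the sweeps.

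\begin{theorem}\label{thm:sweeps}
Suppose that $u$ has $r$ sweeps and that all scan intervals are short. The state is fully observable in each of the following cases.
\begin{enumerate}
\item[(a)] In any model: $n\ge dr+1$, $u$ is not a.e.\ constant on any union $I_k\cup I_{k+1}$, and, if $d\ge2$, no scan interval is two-valued.
\item[(b)] In model A: $v>0$ a.e., the scanned headings are not all equal, and at least $r/2+1$ of the ranges $J_k$ are not points.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a decomposition with the fewest sweeps. No sweep is then constant, and adjacent sweeps run in opposite directions. A \emph{crossing} of a level $c$ is a pair of times in one sweep at which $u-c$ has strictly opposite signs.

If $u-c$ has strictly opposite signs at $s<s'$, then $[s,s']$ contains a crossing. To see this, list $s$, the sweep endpoints in $(s,s')$, and $s'$. Choose two listed times with opposite signs such that $u=c$ at all listed times between them. One intermediate time would give two adjacent sweeps with the same direction, and two or more would give a constant sweep. So there are none, and the chosen times lie in one sweep.

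(a) We first show that each level $c$ lies in at most $r$ ranges. If $c\in J_k$ and $J_k$ is open, assign to $k$ a sweep that has a crossing of $c$ inside $I_k$. If $J_k=\{c\}$, assign a sweep containing a time in $I_k$ at which $u=c$. Suppose that $k<l$ receive the same sweep, say a nondecreasing one. It contains times $s\in I_k$ and $s'\in I_l$ with $u(s)\ge c\ge u(s')$, where each inequality is strict if the corresponding range is open. Monotonicity forces $J_k=J_l=\{c\}$ and $u=c$ on $[s,s']$. Then $u=c$ a.e.\ on $I_k\cup I_{k+1}$, which is excluded.

We finish with the classical greedy selection of disjoint intervals. Shrink the ranges to nonempty compact subintervals without changing which pairs meet. Select one with the smallest right endpoint, and discard all that meet it. They all contain that endpoint, so at most $r$ are removed, including the selected one. Repetition gives at least $\lceil n/r\rceil\ge d+1$ disjoint ranges, and Theorem~\ref{thm:main} applies.

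(b) In model A the functions of Lemma~\ref{lem:zeros} have no zeros, so one short interval suffices for Step~1 above. For Steps~2 and~3 we need only some $\Gamma_{kl}\ne0$. Suppose that they all vanish. Some $S_l$ is nonzero, so $(a_k,S_k)=(S_k/S_l)(a_l,S_l)$, and the factor equals $W_k/W_l>0$. Hence all $\bar u_k$ equal one level $c$, and the numbers $\Im a_k$ are all $\le0$ or all $\ge0$.

The next step is a form of Vogt's theorem on spiral arcs (see~\cite{kurnosenko}), which we prove directly. On an interval whose range is not a point, put
\[
\xi(t)=\int_{t_{k-1}}^tv\cos\varphi\,dt',\qquad y=f(c)\xi-S_k/2,\qquad \nu=\sin\varphi-y .
\]
Then $\nu$ vanishes at both ends, and $\dot\nu=(f(u)-f(c))\,v\cos\varphi$, so $\nu\not\equiv0$. The function $\Lambda(y)=y/\sqrt{1-y^2}$ is odd and strictly increasing, and $y$ runs linearly in $\xi$ from $-S_k/2$ to $S_k/2$. Therefore
\[
\Im a_k=\int\Lambda(\sin\varphi)\,d\xi=\int\big(\Lambda(y+\nu)-\Lambda(y)\big)\,d\xi .
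\]
If $\Im a_k\le0$, then $\nu<0$ somewhere, so $I_k$ contains a time with $u<c$ followed by one with $u>c$. If $\Im a_k\ge0$, the reverse order occurs. With $n_*$ such intervals, we obtain $2n_*$ times at which $u-c$ alternates in sign. Each of the $2n_*-1$ gaps contains a crossing, and by monotonicity no sweep serves two gaps. Thus $r\ge2n_*-1$, contrary to $n_*\ge r/2+1$.
\end{proof}

\emph{Sharpness of (a).} For $d=1$, take $P$ with a zero in the interior of $U$, and set $v=1$, $f(u(t))=\varepsilon\cos\pi t$ and $t_k=k$ for $0\le k\le r$, with $\varepsilon>0$ small. This slalom has $r$ sweeps and all $S_k=0$, so $n=r$ fails by Lemma~\ref{lem:gauge}. In models B$_m$, C and D with $d\ge2$, step up and down through the $d$ values of Proposition~\ref{prop:few}, using one value per scan interval. This shows that $n=(d-1)r+1$ can fail. In models A--D the count is therefore exact whenever $d=1$ or $r=1$.

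\emph{Sharpness of (b).} For $n\ge2$ there is a failing input with $r=2n-1$ and no range equal to a point. Choose a state and $R>0$ with $1/R$ in the interior of $f(U)$. Let every $\Delta_k=1$, and prescribe the turning radius $R+\varepsilon w_k(\varphi)$ for $|\varphi|\le1/2$, with $\varepsilon>0$ small. Then $a_k=\int(R+\varepsilon w_k)e^{i\varphi}d\varphi$. For $1<k<n$ take $w_k=\sin2\pi\varphi$. Let $w_1=c_-\varphi$ for $\varphi\le0$ and $w_1=c_+\sin2\pi\varphi$ for $\varphi\ge0$, with $c_\pm>0$. Choose their ratio so that $\int w_1\cos\varphi\,d\varphi=0$, and their size so that $\int w_1\sin\varphi\,d\varphi=\int\sin2\pi\varphi\,\sin\varphi\,d\varphi$. Finally put $w_n(\varphi)=-w_1(-\varphi)$. The steering is continuous and has $2n-1$ sweeps, while all pairs $(a_k,S_k)$ coincide.

\subsection*{6) Unmeasured Speed}
We now remove the odometer from model D. The true speed $V$, which replaces $\sigma v$, is an unknown bounded measurable function of either sign. Nine states remain: the initial pose, $p$, $\psi$, $b$, $g$ and $L$. A competing state may use any other speed function.

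\begin{theorem}\label{thm:speed}
If the output is observed continuously, it determines these nine states if and only if the essential range of $u$ on $\{V\ne0\}$ has at least four points. Five scans suffice if they bound four short intervals with constant, distinct steering values. When $g$ is known, the same statements hold with three values and four scans.
\end{theorem}
\begin{proof}
Write $\alpha=gu-b$ and $\bfe(\alpha)=(\cos\alpha,\sin\alpha)^\top$. Define an injective real-linear map $T:\mathbb{R}^2\to\mathbb{C}\times\mathbb{R}$ by
\[
T(\xi,\eta)=(Le^{i\psi}\xi-ip\,\eta,\ \eta).
\]
By \eqref{eq:twist},
\begin{equation}\label{eq:proj}
(e^{-i\theta}\dot h,\ \dot\theta)=\frac{V}{L\cos\alpha}\,T\bfe(\alpha)\qquad\text{a.e.}
\end{equation}
On an interval of constant steering, $(\mu_k,S_k)$ is likewise a real multiple of $T\bfe(\alpha)$ for any speed. The multiple is nonzero if the interval is short.

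\emph{Sufficiency.} In either setting, a second state with the same output satisfies $\tilde T\bfe(\tilde\alpha_j)=c_jT\bfe(\alpha_j)$, with real $c_j\ne0$, at four values $u_1<\dots<u_4$. Hence $\tilde T=TM$ for an invertible real matrix $M$ with bottom row $(0,1)$, and $M\bfe(\tilde\alpha_j)=c_j\bfe(\alpha_j)$. Taking determinants of pairs gives
\begin{equation}\label{eq:det}
\det M\,\sin\big(\tilde g(u_l-u_j)\big)=c_jc_l\sin\big(g(u_l-u_j)\big),\qquad j<l,
\end{equation}
where all arguments lie in $(0,\pi)$. Put $s_j=u_{j+1}-u_j$ and $s=s_1+s_2+s_3$. By \eqref{eq:det}, the cross-ratio
\[
X(g)=\frac{\sin(gs_1)\sin(gs_3)}{\sin(gs_2)\sin(gs)}
\]
satisfies $X(\tilde g)=X(g)$. The function
\[
G(y)=1-y\cot y=\sum_{k\ge1}\frac{2y^2}{k^2\pi^2-y^2}
\]
is positive on $(0,\pi)$, and $G(y)/y$ increases there. So $G$ is increasing and superadditive, and for $0<g<\pi/s$,
\[
g\,(\log X)'(g)=G(gs)+G(gs_2)-G(gs_1)-G(gs_3)>0 .
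\]
Thus $\tilde g=g$.

From here three values suffice. Equation \eqref{eq:det} gives $c_jc_l=\det M$ for all $j\ne l$, so the $c_j$ have a common value $c$. Then $M$ is $c$ times the rotation through $\tilde b-b$. Its bottom row is $(0,1)$ and $|\tilde b-b|<\pi$, so $\tilde b=b$ and $M=I$. Therefore $\tilde T=T$, which determines $L$, $\psi$ and $p$. The output at $t_0$ gives the pose.

\emph{Necessity.} Suppose that $u\in\{u_1,u_2,u_3\}$ a.e.\ on $\{V\ne0\}$, with $u_1<u_2<u_3$. Take $\tilde g\ne g$ close to $g$, and put $\beta_j=\tilde gu_j-b$. With positive coefficients, write
\[
\bfe(\alpha_2)=k_1\bfe(\alpha_1)+k_3\bfe(\alpha_3),\qquad
\bfe(\beta_2)=k_1'\bfe(\beta_1)+k_3'\bfe(\beta_3).
\]
Define a matrix $N$ by $N\bfe(\beta_j)=(k_j/k_j')\,\bfe(\alpha_j)$ for $j=1,3$. Then $N\bfe(\beta_2)=\bfe(\alpha_2)$, and $N\to I$ as $\tilde g\to g$. Write the bottom row of $N$ as $c(\sin\varepsilon,\cos\varepsilon)$, with $c>0$ and $\varepsilon$ small. Then $N=cM\operatorname{Rot}(\varepsilon)$, where $M$ is close to $I$ and has bottom row $(0,1)$. Set
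\[
\tilde b=b-\varepsilon,\qquad \tilde L=M_{11}L,\qquad \tilde\psi=\psi,\qquad
\tilde p=p+iM_{12}Le^{i\psi}.
\]
These parameters are allowed when $\tilde g$ is close enough to $g$, and $\tilde T=TM$. Hence $\tilde T\bfe(\tilde\alpha_j)$ is a positive multiple of $T\bfe(\alpha_j)$ for each $j$. Rescaling $V$ by a positive constant at each steering value preserves the right side of \eqref{eq:proj}. After adjusting $z(t_0)$ to preserve $h(t_0)$, the outputs agree at all times.

If $g$ is known and at most two values occur, take $\beta_j=\alpha_j$. Let $N$ have eigenvectors $\bfe(\alpha_1),\bfe(\alpha_2)$ with distinct eigenvalues close to $1$. The same construction gives a different state, because $N$ is not a multiple of $I$.
\end{proof}

\section{Conclusion}
Separated steering ranges are enough to calibrate the bicycle model globally, and neither straight lines nor exact arcs are required. Under the interval conditions of Theorem~\ref{thm:main}, two ranges determine pose, extrinsics and bias. A third adds wheelbase and odometer scale, and a fourth adds steering gain. A single strictly monotone, continuous steering sweep with five scans and short scan intervals therefore determines all ten states. Four distinct steering values, each held over a short interval, suffice even without an odometer.

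Two counts remain undetermined. For model E$_m$ the optimal number of ranges is known only to lie between $m+2$ and $6m+1$. For models B$_m$, C and D with $d,r\ge2$, the optimal threshold in Theorem~\ref{thm:sweeps}(a) lies between $(d-1)r+2$ and $dr+1$. All results assume planar motion without slip and synchronized sensors.

\begin{thebibliography}{99}
\bibitem{mishra} S.~Mishra. Observability analysis of joint steering and extrinsic calibration. arXiv:2609.05498, 2026.
\bibitem{hk} R.~Hermann and A.~J.~Krener. Nonlinear controllability and observability. \emph{IEEE Trans. Automatic Control} 22(5), 1977.
\bibitem{mishraekf} S.~Mishra, A.~Dhar, S.~Majumdar and N.~Arulselvan. Online joint calibration of steering offset and planar LiDAR extrinsics for wheeled mobile robots. arXiv:2608.26789, 2026.
\bibitem{censi} A.~Censi, A.~Franchi, L.~Marchionni and G.~Oriolo. Simultaneous calibration of odometry and sensor parameters for mobile robots. \emph{IEEE Trans. Robotics} 29(2), 2013.
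\bibitem{kallasi} F.~Kallasi, D.~Lodi Rizzini, F.~Oleari, M.~Magnani and S.~Caselli. A novel calibration method for industrial AGVs. \emph{Robotics and Autonomous Systems} 94, 2017.
\bibitem{galasso} F.~Galasso, D.~Lodi Rizzini, F.~Oleari and S.~Caselli. Efficient calibration of four wheel industrial AGVs. \emph{Robotics and Computer-Integrated Manufacturing} 57, 2019.
\bibitem{caran} B.~\'Caran, V.~Mili\'c, B.~\v{S}ekoranja and B.~Jerbi\'c. Observability analysis and online calibration of visual-inertial-wheel odometry for 4WIS4WID mobile robots. arXiv:2609.38462, 2026.
\bibitem{andreff} N.~Andreff, R.~Horaud and B.~Espiau. Robot hand-eye calibration using structure-from-motion. \emph{Int. J. Robotics Research} 20(3), 2001.
\bibitem{brookshire} J.~Brookshire and S.~Teller. Automatic calibration of multiple coplanar sensors. \emph{Robotics: Science and Systems}, 2011.
\bibitem{sontag} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Science} 12, 2002.
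\bibitem{karlin} S.~Karlin and W.~J.~Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{kurnosenko} A.~Kurnosenko. Around Vogt's theorem. arXiv:math/0601440, 2006.
\end{thebibliography}

\end{document}
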